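\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{Continuous-time systems with both constant and time-varying delays: which delay margins and stability charts can occur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider continuous-time linear systems with computable data, one constant delay, and one delay that varies with no rate restriction in an interval $[d_m,d_M]$. The stability chart of such a system is the set of pairs $(d_m,d_M)$ for which it is exponentially stable. On any bounded range of delays, we determine all the charts that contain the diagonal $d_m=d_M$. A set containing the diagonal is a chart if and only if it is closed under taking subintervals and is effectively open. It follows that the finite positive delay margins are exactly the positive lower semicomputable numbers. In particular, there is a single system, with rational matrices and a constant delay equal to the logarithm of a rational number, whose delay margin is not computable. On this system, no algorithmic hierarchy of stability conditions reaches the margin at a computable rate. The same charts occur in observer-based loops that use a nominal delay.
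\end{abstract}

\section{Introduction}

The delay in a control loop is seldom constant, and often only an interval containing it is known. Stability results are therefore reported in a common format: for each lower bound $d_m$, one tabulates the largest upper bound $d_M$ for which stability can be certified \cite{Fridman}. These tables are inner approximations of one set, which we call the \emph{stability chart} of the system.

Much work has gone into closing the gap between the tables and the chart, mostly through Lyapunov-Krasovskii functionals (LKFs) and linear matrix inequalities (LMIs) \cite{Park,Seuret}. For a constant delay, stability can be characterized by a matrix test whose order is known in advance \cite{Gomez,Bajodek}. For time-varying delays there are converse theorems \cite{Haidar}, but exact margins are known only in special cases, such as the scalar $3/2$ theorem \cite{Yorke}. Alves Lima, Della Rossa, Gouaisbaut, Jungers and Tarbouriech \cite{Source} studied discrete-time systems with \emph{both} a constant and a time-varying delay, which arise when an observer uses a nominal value of an unknown sensor delay. They enlarged the certified delay range by combining LKFs with the path-complete criteria of \cite{Ahmadi}, and suggested richer criteria of this kind as a way to reduce conservatism further.

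In this paper we ask what such refinements are trying to approximate. We work with the continuous-time version of the class in \cite{Source}, where the delay bounds are real numbers. The data are computable, the dimension is arbitrary, and the rate of the delay is unrestricted. We prove the following. i) Among the subsets of a bounded range that contain the diagonal, the stability charts are exactly those that are closed under taking subintervals and can be enumerated by a program as a union of open rectangles (Theorem~\ref{thm:main}). ii) A positive number is a delay margin if and only if it is the limit of a computable increasing sequence of rationals (Corollary~\ref{cor:margins}). iii) There is one fixed system on which the conservatism of an algorithmic method can never be bounded by a computable sequence tending to zero, and no algorithm approximates all margins within a constant factor (Corollary~\ref{cor:limits}). iv) The same charts occur for the continuous-time form of the observer-based loop of \cite{Source} (Corollary~\ref{cor:observer}).

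The two delays play different roles in the proof. The constant delay is used to build filters with finite memory. The values of the time-varying delay act as real-valued registers, and the filters make every solution decay unless these registers carry out a prescribed computation.

\textbf{Notation.} $|\cdot|$ is the maximum norm or its induced matrix norm, $\operatorname{conv}$ is the convex hull, and $\mathbb E$ is expectation. A real number is \emph{computable} if a program approximates it to any requested accuracy. It is \emph{lower semicomputable} if it is the supremum of a computable sequence of rationals. A subset of $\mathbb R^2$ is \emph{effectively open} if it is the union of a family of open rational rectangles listed by a program. Its complement is then \emph{effectively closed}.

\section{Theoretical preliminaries}

\subsection{Stability charts and delay margins}

Consider the system
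\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+A_nx(t-d_n)+A_dx(t-d(t)),
\end{equation}
where $d_n>0$ is constant and $d(\cdot)$ is any measurable function with values in $[d_m,d_M]$. We do not require $d_n\in[d_m,d_M]$. The initial condition $\phi$ is continuous on $[-\bar d,0]$, with $\bar d=\max(d_n,d_M)$. The system is \emph{stable on} $[d_m,d_M]$ if there are $C,\mu>0$ such that $|x(t)|\le Ce^{-\mu t}\max|\phi|$ for all $t\ge0$, all $\phi$ and all such delays. It is \emph{computable} if $d_n$ and the matrix entries are computable. Its \emph{delay margin} is
\[
d^*=\sup\{d_M:\ \eqref{eq:sys}\text{ is stable on }[0,d_M]\}.
\]

For a rational $H>0$, let $\Delta_H=\{(d_m,d_M):0\le d_m\le d_M\le H\}$. The \emph{stability chart} in $\Delta_H$ is the set of pairs on which \eqref{eq:sys} is stable. It contains the diagonal exactly when the system is stable for every constant value of $d$ in $[0,H]$. A set $\U\subset\Delta_H$ is \emph{hereditary} if, whenever it contains an interval, it contains all its closed subintervals. It is \emph{effectively open in} $\Delta_H$ if it is the intersection of $\Delta_H$ with an effectively open set.

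\begin{problem}\label{prob}
Determine which subsets of $\Delta_H$ containing the diagonal are stability charts of computable systems, and which positive numbers are delay margins of computable systems.
\end{problem}

\subsection{Relaxed solutions and necessary conditions}

A locally Lipschitz function $x$ is a \emph{relaxed solution} if, almost everywhere,
\begin{equation}\label{eq:relaxed}
\dot x(t)=Ax(t)+A_nx(t-d_n)+A_d\!\int x(t-\tau)\,\nu_t(d\tau)
\end{equation}
for a measurable family of probability measures $\nu_t$ on $[d_m,d_M]$. Equivalently, for all rational $s<t$ and all rational vectors $p$,
\begin{multline}\label{eq:ineq}
p^\top\big(x(t)-x(s)\big)\le\int_s^t\Big[p^\top\big(Ax(r)+A_nx(r-d_n)\big)\\
+\max_{\tau\in[d_m,d_M]}p^\top A_dx(r-\tau)\Big]dr .
\end{multline}
Indeed, differentiating \eqref{eq:ineq} gives a convex differential inclusion, and Filippov's selection lemma provides $\nu_t$. We also use the chattering lemma: on a compact time interval, every measure $dt\,\nu_t(d\tau)$ is a weak-$*$ limit of measures $dt\,\delta_{d(t)}(d\tau)$ given by ordinary delays. See \cite{Warga} for both facts.

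Let $\B$ be the set of relaxed solutions on $(-\infty,0]$ with $\sup|x|\le1$. Its elements are $\Lambda$-Lipschitz for any integer $\Lambda\ge|A|+|A_n|+|A_d|$. By \eqref{eq:ineq} and the Arzel\`a-Ascoli theorem, $\B$ is compact for locally uniform convergence. It is invariant under the shifts $x\mapsto x(\cdot-T)$, $T\ge0$.

\begin{lem}\label{lem:B}
System \eqref{eq:sys} is stable on $[d_m,d_M]$ if and only if $\B=\{0\}$. If it is not stable, some $x\in\B$ has $|x(0)|\ge1/2$.
\end{lem}
\begin{proof}
Approximate a family $\nu_t$ by ordinary delays on a compact interval, keeping the initial condition fixed. The resulting solutions are uniformly Lipschitz there. Each of their limit points solves \eqref{eq:relaxed}, whose solution is unique by Gronwall's inequality. Hence a stability estimate extends to relaxed solutions, and it forces $\B=\{0\}$.

Suppose now that, for some $T\ge\bar d$, all solutions satisfy $|x(t)|\le\frac12\max_{[t-T,t]}|x|$ for $t\ge T$. Then the maximum of $|x|$ on $[jT,(j+1)T]$ is at least halved when $j$ increases by one, so the system is stable. If the system is not stable, we therefore obtain for each $T$, after shifting and scaling, a solution on $[-T,0]$ with $\max|x|=1$ and $|x(0)|>1/2$. It is $\Lambda$-Lipschitz on $[-T+\bar d,0]$. A limit point as $T\to\infty$ satisfies \eqref{eq:ineq} and is the required element of $\B$.
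\end{proof}

\begin{lem}\label{lem:nec}
The stability chart of a computable system is hereditary and effectively open in $\Delta_H$.
\end{lem}
\begin{proof}
Heredity is immediate. Let $\mathcal X$ be the compact set of $\Lambda$-Lipschitz functions on $(-\infty,0]$ bounded by $1$. Write the conditions $|x(0)|\ge1/2$ and \eqref{eq:ineq} as $\Phi_i(x,d_m,d_M)\le0$, $i\in\mathbb N$, and put
\[
G_q(d_m,d_M)=\min_{x\in\mathcal X}\max_{i\le q}\Phi_i(x,d_m,d_M).
\]
By Lemma~\ref{lem:B} and compactness, the chart is $\bigcup_q\{G_q>0\}$. Each $\Phi_i$ depends on $x$ over a known bounded interval and is Lipschitz in $(x,d_m,d_M)$ with a known constant. So $G_q$ is Lipschitz with a known constant, and it can be evaluated to any accuracy using a finite net of piecewise affine functions in $\mathcal X$. The sets $\{G_q>0\}$ are thus effectively open in $\Delta_H$, uniformly in $q$.
\end{proof}

\subsection{Mixed-integer recurrences}

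A \emph{recurrence} of size $N$ is a finite list of constraints on a vector $(\zeta_1,\dots,\zeta_{2N})$ with nonnegative entries. Each constraint is either an equation
\begin{equation}\label{eq:rec}
\sum_{j\in E}\zeta_j=e,\qquad \emptyset\neq E\subset\{1,\dots,2N\},\quad e\in\mathbb Z,
\end{equation}
or a Boolean constraint $\zeta_j\in\{0,1\}$. Every coordinate must occur in an equation with $e=1$, so that it lies in $[0,1]$. The equations must also imply $(\zeta_1,\zeta_2)=(\zeta_{N+1},\zeta_{N+2})$.

A \emph{run} is a sequence $\zeta^{(k)}\in[0,1]^N$ such that every pair $(\zeta^{(k)},\zeta^{(k+1)})$ satisfies the constraints. Its first two coordinates are constant. They form its \emph{parameter} $\beta=(\beta_-,\beta_+)$.

\begin{lem}\label{lem:rec}
Given a program for an effectively closed set $\F\subset[0,1]^2$, one can compute a recurrence such that:
\begin{itemize}
\item[(i)] every run indexed by $\mathbb N$ has its parameter in $\F$;
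\item[(ii)] every $\beta\in\F$ is the parameter of a run indexed by $\mathbb Z$.
\end{itemize}
\end{lem}

The proof is in Appendix~\ref{app:rec}. The difficulty is that no initial condition can be imposed on a run, so the recurrence has to keep restarting its own computation.

\section{Realization of stability charts}

\subsection{Description of the constructed systems}\label{sec:constr}

Fix a hereditary set $\U$ that is effectively open in $\Delta_H$ and contains the diagonal. Listing rectangles until they cover the diagonal, we find a rational $\delta>0$ such that $\U$ contains all pairs with $d_M-d_m\le\delta$. Choose a rational $\lambda>1$ and a multiple $R\ge9$ of $3$ such that
\[
d_n=h:=\ln\lambda\le\delta/9,\qquad hR\ge H.
\]
Apply Lemma~\ref{lem:rec} to the effectively closed set
\begin{equation}\label{eq:F}
\F=\{\beta:\ hR\beta\in\Delta_H\setminus\U\}.
\end{equation}
Add to the recurrence two sets $J_-,J_+$ of $R/3$ coordinates each, constrained to equal $1-\beta_-$ and $1-\beta_+$ respectively. Let $N$ be the resulting size, so that $J_\pm\subset\{1,\dots,N\}$, and put
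\[
S=20NR,\qquad P=(N+1)S.
\]

We build one system $\Sigma_b$ for each integer $b\in[0,R]$. In the rest of this section, time is measured in units of $h$. We write $d=h(b+\theta)$, so that $|\theta|\le R$ when $d\in[0,H]$, and set $(Df)(t)=f(t-\theta(t))$. For a relaxed solution, we regard $\nu_t$ as the law of $\theta$ and set $(Df)(t)=\int f(t-\theta)\nu_t(d\theta)$.

\emph{Windows.} A \emph{window} on $[a,a']$, with integers $R\le a<a'$, is a probability density supported on $[a,a']$ and given there by
\[
w(r)=\kappa h\,X^q(\lambda^{-a}-X)^{a'}(X-\lambda^{-a'})^{a'},\quad X=\lambda^{-r}.
\]
Here $q\ge1$ is an integer and $\kappa$ is the normalizing constant. Note that $w>0$ on $(a,a')$. We choose $q$ separately for each window, so that the exponent ranges $[q,q+2a']$ are disjoint. Convolution with a window on $I$ is denoted by $W_I$, and convolution with $\lambda^{-lr}w(r)$ by $W_I^{(l)}$. The next lemma, proved in Appendix~\ref{app:win}, is where the constant delay is used.

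\begin{lem}\label{lem:win}
(i) For integers $l\ge0$ and $0\le b\le R$, the operator $W_I^{(l)}$ advanced by $b$ units is realized, in the original time, by an exponentially stable filter
\[
\dot\xi(t)=A_0\xi(t)+A_1\xi(t-h)+Bf(t)
\]
with input $f$ and output $C\xi$. Its matrices are rational and can be computed, and $A_0$ is Hurwitz.

(ii) Let $g(r)$ be a polynomial in $\lambda^{-r}$ with rational coefficients that changes sign only at integers. For windows $w_i$ with disjoint exponent ranges, $\int|g|\,(w_1*\dots*w_m)\,dr$ is rational and can be computed.
\end{lem}

\emph{Slots and reference signal.} For $1\le j\le N$, define the nominal lags $p_j=jS$ and $p_{N+j}=P+jS$. For $1\le j\le2N$, slot $j$ is the interval of lags $Q_j=(p_j-R,p_j+R)$. We add two short slots, indexed by $-$ and $+$:
\[
Q_-=(P-6,P-5),\quad Q_+=(P-8,P-6),\quad p_\pm=P.
\]
The reference pattern is
\[
\rho(v)=\begin{cases}+1,&v\in(-\infty,5]\cup[6,8],\\-1,&\text{otherwise.}\end{cases}
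\]
To a scalar signal $y$ we associate the reference signal
\begin{equation}\label{eq:u}
u=\big(DW_{[2P-5,\,2P-4]}\big)^{P-8}\,y.
\end{equation}

\emph{Tests.} A \emph{test} is one of the following linear operators applied to $y$.

1) The \emph{succession test} is $-W_{[P-1,P]}\,y$.

2) The four \emph{reference tests} are $\rho_VW_{2P-V}\,u$, where $V$ is one of $[-2R,5]$, $[5,6]$, $[6,8]$, $[8,2R]$, and $\rho_V$ is the value of $\rho$ in the interior of $V$.

3) The \emph{position test} for slot $j$ and $V=[v_1,v_2]$ is
\[
W_{[p_j,\,p_j+1]}\,D\,W_{[2P-p_j-v_2,\;2P-p_j-v_1-1]}\,u .
\]
We include it with $V=[1,5]$ for every $1\le j\le2N$, and with $V=[6,8]$ for every Boolean coordinate $j$.

4) A \emph{sum test} is specified by an integer $c$ and slots $j_1,\dots,j_m$ with strictly increasing nominal lags. Let $I_1$ be the closure of $Q_{j_1}$. Let $I_2,\dots,I_{m+1}$ be the intervals of half-width $3R$ centered at
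\[
p_{j_2}-p_{j_1},\ \dots,\ p_{j_m}-p_{j_{m-1}},\ 2P-p_{j_m},
\]
and let $w_i$ be a window on $I_i$. Put
\[
g(r)=\prod_{a\in\{5,6,8\}}\big(\lambda^{a}-\lambda^{2P-c-r}\big)=\sum_{l=0}^3g_l\lambda^{-lr}
\]
and $\gamma=\int|g|\,(w_1*\dots*w_{m+1})\,dr$. The test is
\[
\gamma^{-1}\sum_{l=0}^3g_l\,W^{(l)}_{I_1}DW^{(l)}_{I_2}D\cdots W^{(l)}_{I_m}DW^{(l)}_{I_{m+1}}u .
\]
For each equation \eqref{eq:rec} we include the sum test with slots $E$ and $c=3e$. We also include two \emph{link tests}, which are the sum tests with slots $\{\pm\}\cup(N+J_\pm)$ and $c=R-b$. In all cases $m\le2N$.

The value of a sum test at time $s$ can be written as an expectation. Start from $t_0=s$ and $\vartheta_0=0$. For $i=1,\dots,m+1$, draw $r_i$ with density $w_i$, independently of the earlier draws, and set $t_i=t_{i-1}-\vartheta_{i-1}-r_i$. If $i\le m$, draw $\vartheta_i$ with law $\nu_{t_i}$. Put
\[
r=\sum_ir_i,\quad\Theta=\sum_i\vartheta_i,\quad v=t_{m+1}-s+2P .
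\]
Then $v=2P-r-\Theta$. Since $g(r)$ has the sign of $\rho(2P-c-r)$ almost everywhere, the test equals
\begin{equation}\label{eq:exp}
\frac{\mathbb E\big[\,|g(r)|\,\rho(v+\Theta-c)\,u(s-2P+v)\big]}{\mathbb E\,|g(r)|}.
\end{equation}
It follows that every test, of any of the four types, is bounded in absolute value by $\sup|y|$.

\emph{The loop.} Let $\mathcal T$ be the arithmetic mean of all the tests. The system $\Sigma_b$ is
\begin{equation}\label{eq:loop}
z=\mathcal Ty,\qquad y=Dz .
\end{equation}
To write it in the form \eqref{eq:sys}, give each occurrence of a window operator its own filter from Lemma~\ref{lem:win}, and stack the filter states into $x$. The output of a window operator is then $C\xi(t-b)$. Applying $D$ gives $C\xi(t-b-\theta(t))$, a linear function of the state delayed by $d$. Likewise $z(t)=C_0x(t-b)$ for a rational row $C_0$, so $y$ is also such a function. Every filter is fed by one of these signals. We thus obtain \eqref{eq:sys} with rational matrices and $A$ Hurwitz.

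The filters are exponentially stable, so every relaxed solution that is bounded towards $-\infty$ satisfies \eqref{eq:loop}. Cutting the loop at $y$ leaves a cascade, so such a solution vanishes if $z$ does. All windows are supported in $(R+1,\infty)$. Hence $(\mathcal Ty)(s)$ depends only on the values of $y$ before $s$.

\subsection{Stability analysis}

We first show that a lack of stability forces the delay to encode a run.

\begin{lem}\label{lem:sound}
If $(d_m,d_M)\in\U$, then every $\Sigma_b$ is stable on $[d_m,d_M]$.
\end{lem}
\begin{proof}
Suppose that $\Sigma_b$ is not. By Lemma~\ref{lem:B}, some element of $\B$ has $z\not\equiv0$. Choose $x\in\B$ maximizing $|C_0x(0)|$. By shift invariance, its signal $z$, which is defined on $(-\infty,b]$, attains its maximum modulus at $b$. Rescale so that this maximum is $1$. Then $|y|\le1$ and $|u|\le1$.

Call $s$ a \emph{peak} if $\varepsilon:=z(s)$ is $\pm1$. At a peak all tests lie in $[-1,1]$ and have mean $\varepsilon$, so they all equal $\varepsilon$. We examine them in turn.

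\emph{Reference tests.} Windows are positive in the interior of their supports. Therefore
\begin{equation}\label{eq:pinned}
u(s-2P+v)=\varepsilon\rho(v)\quad\text{for a.e. }|v|<2R .
\end{equation}

\emph{Sum tests.} By \eqref{eq:exp}, almost surely
\begin{equation}\label{eq:as}
\rho(v+\Theta-c)\,u(s-2P+v)=\varepsilon .
\end{equation}
With respect to the measure $\prod_{i\le m}\big(dt_i\,\nu_{t_i}(d\vartheta_i)\big)\,dt_{m+1}$, the law of $(t_1,\vartheta_1,\dots,t_m,\vartheta_m,t_{m+1})$ has density
\[
\prod_{i=1}^{m+1}w_i(t_{i-1}-\vartheta_{i-1}-t_i).
\]
This density is positive when $t_i\in s-Q_{j_i}$ for all $i\le m$ and $|v|<R$. Indeed, the first argument then lies in $Q_{j_1}$, and each other argument is at distance less than $3R$ from the center of its window.

Combine \eqref{eq:pinned} and \eqref{eq:as} with Fubini's theorem. For almost every choice of the pairs $(t_i,\vartheta_i)$ with $t_i\in s-Q_{j_i}$,
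\[
\rho(v+\Theta-c)=\rho(v)\quad\text{for a.e. }|v|<R .
\]
The function $\rho$ has exactly three sign changes, all in $(-R,R)$, so this implies $\Theta=c$. Thus $\vartheta_1+\dots+\vartheta_m$ is constant almost everywhere for a product measure, and each summand must be constant.

Every slot occurs in a sum test. Hence, for each slot $j$, there is a number $\theta_j(s)$ such that $\nu_t$ is the Dirac mass at $\theta_j(s)$ for almost every $t\in s-Q_j$. The numbers $\zeta_j(s)=\theta_j(s)/3$, $1\le j\le2N$, satisfy all the equations \eqref{eq:rec}.

\emph{Position tests.} The test for $j$ and $V$ averages $u(s-2P+v)$ against a density that is positive in the interior of $V-\theta_j(s)\subset(-2R,2R)$. By \eqref{eq:pinned}, $\rho=1$ almost everywhere on that interval. For $V=[1,5]$, the interval is too long to fit in $[6,8]$, so $\theta_j(s)\ge0$. The equations with $e=1$ then give $\theta_j(s)\le3$. For $V=[6,8]$ we get $\theta_j(s)=0$ or $\theta_j(s)\ge3$, that is, $\zeta_j(s)\in\{0,1\}$. So $\zeta(s)$ satisfies all the constraints of the recurrence.

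\emph{Succession test.} We have $y=-\varepsilon$ almost everywhere on $[s-P,s-P+1]$. Since $y=Dz$, there is a peak $s'$ with $|s'-(s-P)|\le R+1$. For $1\le j\le N$, the intervals $s'-Q_j$ and $s-Q_{N+j}$ have length $2R$, so they overlap. Hence $\zeta_j(s')=\zeta_{N+j}(s)$.

Iterating $s\mapsto s'$ from the peak $b$ produces a run indexed by $\mathbb N$. By Lemma~\ref{lem:rec}, its parameter $\beta$ lies in $\F$. The link tests give $\theta_\pm(s)+R(1-\beta_\pm)=R-b$, that is,
\[
hR\beta_\pm=h\big(b+\theta_\pm(s)\big)\in[d_m,d_M].
\]
By \eqref{eq:F}, $[hR\beta_-,hR\beta_+]$ is then a subinterval of $[d_m,d_M]$ that is not in $\U$. This contradicts heredity.
\end{proof}

Conversely, a run provides a delay under which the loop does not decay.

\begin{lem}\label{lem:complete}
If $(d_m,d_M)\in\Delta_H\setminus\U$, then some $\Sigma_b$ has a solution that does not tend to zero, for a piecewise affine delay with values in $[d_m,d_M]$.
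\end{lem}
\begin{proof}
Take $b=\lceil d_m/h\rceil$, $\theta_-=d_m/h-b$ and $\theta_+=d_M/h-b$. Since $d_M-d_m>9h$, we have $b\le R$, $\theta_-\in(-1,0]$ and $\theta_+\in[8,R]$. Let $(\zeta^{(k)})_{k\in\mathbb Z}$ be a run with parameter $(d_m,d_M)/(hR)\in\F$. For $k\in\mathbb Z$ and $1\le j\le N$, define
\[
\theta(t)=\begin{cases}
t-kP,&t\in kP+[0,5],\\
\theta_-,&t\in kP+(5,6),\\
\theta_+,&t\in kP+[6,8],\\
3\zeta_j^{(-k)},&|t-(kP-jS)|\le8NR,
\end{cases}
\]
and $\theta(t)=0$ elsewhere. These intervals are disjoint. The function $\theta$ takes values in $[\theta_-,\theta_+]$, so the delay is admissible. Moreover, $0\le\theta\le3$ on $kP+(8,P]$.

We claim that if $y$ is bounded and
\begin{equation}\label{eq:hyp}
y=(-1)^k\ \text{ on }kP+[0,5]
\end{equation}
for all $k$, then $(\mathcal Ty)(kP)=(-1)^k$ for all $k$.

We first compute $u$. Let $W$ be the window operator in \eqref{eq:u} and put $y_\ell=(DW)^{\ell-5}y$. We show by induction that
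\[
y_\ell=(-1)^k\ \text{ on }kP+[5-\ell,5],\qquad5\le\ell\le P-4 .
\]
For $\ell=5$ this is \eqref{eq:hyp}. If it holds for $\ell$, then $Wy_\ell=(-1)^k$ on $kP+[1-\ell,0]$. For $t\in kP+[0,5]$ we have $t-\theta(t)=kP$. If $\ell\le P-5$ and $t\in kP+[4-\ell,0]$, then $0\le\theta(t)\le3$, so $t-\theta(t)\in kP+[1-\ell,0]$. This proves the statement for $\ell+1$.

In particular, $Wy_{P-4}$ equals $(-1)^k$ on $kP+[5-P,0]$ and $(-1)^{k+1}$ on $kP+[5,P]$. For $t=kP+v$ with $|v|<P-8$, the time $t-\theta(t)$ lies in the first interval if $\rho(v)=1$ and in the second if $\rho(v)=-1$. Since $u=DWy_{P-4}$,
\begin{equation}\label{eq:pattern}
u(kP+v)=(-1)^k\rho(v),\qquad|v|<P-8 .
\end{equation}

Now let $s=kP$. By \eqref{eq:hyp} and \eqref{eq:pattern}, the succession and reference tests equal $(-1)^k$. Write $\zeta=(\zeta^{(-k)},\zeta^{(-k+1)})$. Then $\theta=3\zeta_j$ within distance $8NR$ of $s-p_j$, for $1\le j\le2N$. The position tests equal $(-1)^k$ because $\rho=1$ on $V-3\zeta_j$.

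In a sum test, each step adds at most $4R$ to the deviation from the nominal lag. Hence $|t_i-(s-p_{j_i})|\le8NR$ for $i\le m$, and $|v|\le12NR<P-8$. So $\vartheta_i=3\zeta_{j_i}$, except in the first step of a link test, where $\vartheta_1=\theta_\pm$. In all cases $\Theta=c$ almost surely. By \eqref{eq:exp} and \eqref{eq:pattern} the test equals $(-1)^k$, which proves the claim.

Finally, cut the loop at $y$ for $t<0$ and drive the cascade by the signal equal to $(-1)^k$ on $[kP,(k+1)P)$. Use its bounded response as the initial condition of $\Sigma_b$. Then $z=\mathcal Ty$ at all times, and $y=Dz$ for $t\ge0$. Suppose that \eqref{eq:hyp} holds for all indices below some $k\ge0$. The claim and causality give $z(kP)=(-1)^k$, and then $y=Dz$ gives \eqref{eq:hyp} for $k$. By induction, $|z(kP)|=1$ for all $k\ge0$.
\end{proof}

We can now answer the first part of Problem~\ref{prob}.

\begin{thm}\label{thm:main}
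Let $H>0$ be rational and let $\U\subset\Delta_H$ contain the diagonal. Then $\U$ is the stability chart in $\Delta_H$ of a computable system \eqref{eq:sys} if and only if it is hereditary and effectively open in $\Delta_H$.

In that case the system can be chosen with rational matrices, $A$ Hurwitz, and $d_n=\ln\lambda$ with $\lambda$ rational. These data can be computed from $H$ and a program for $\U$.
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, take the direct sum of $\Sigma_0,\dots,\Sigma_R$. It is stable on every pair in $\U$ by Lemma~\ref{lem:sound}, and on no other pair of $\Delta_H$ by Lemma~\ref{lem:complete}. Every step of Subsection~\ref{sec:constr} is effective.
\end{proof}

\subsection{Comparison with existing results}

Earlier complexity results concern decision problems. Robust stability for uncertain constant delays is NP-hard \cite{Toker}. For discrete-time loops with switching delays and delay-dependent gains, stability is NP-hard and boundedness is undecidable \cite{Jungers}. Boundedness of matrix products is undecidable \cite{BT}, and a recent preprint proves that uniform stability of continuous-time switched linear systems is undecidable \cite{CT}.

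Such results say that one cannot always decide on which side of a threshold a quantity lies. They leave open that the quantity can be computed to any accuracy. This is what happens for the joint spectral radius, which path-complete LMIs approximate with a priori guarantees \cite{Ahmadi}, and for the growth rate in \cite{Jungers}. Theorem~\ref{thm:main} describes the charts of individual systems, and it implies that delay margins admit no such approximation scheme.

The form of our statement is modeled on the theorem of Hochman and Meyerovitch \cite{HM}, who characterized the entropies of multidimensional shifts of finite type by semicomputability.

\section{Application to delay margins and observer-based control}

\subsection{Delay margins and limits of numerical methods}

The next statement completes the solution of Problem~\ref{prob}.

\begin{cor}\label{cor:margins}
A number $\alpha\in(0,\infty)$ is the delay margin of a computable system \eqref{eq:sys} if and only if it is lower semicomputable. The system can be chosen as in Theorem~\ref{thm:main}.
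\end{cor}
\begin{proof}
Fix a rational $H>\alpha$. If $\alpha$ is a margin, Lemma~\ref{lem:nec} lets us list the rationals $q\le H$ such that the system is stable on $[0,q]$. Their supremum is $\alpha$. Conversely, if $\alpha$ is lower semicomputable, the set $\U=\{d_M-d_m<\alpha\}$ contains the diagonal and is hereditary and effectively open in $\Delta_H$. A system with this chart has margin $\alpha$.
\end{proof}

\begin{cor}\label{cor:limits}
Consider systems \eqref{eq:sys} specified by rational matrices and a rational number $\lambda=e^{d_n}$.

(i) There is such a system whose margin $d^*\in(1,2)$ is not computable. For this system and any computable sequence of rationals $\ell_k\le d^*$, no computable sequence of rationals $\epsilon_k\to0$ satisfies $d^*-\ell_k\le\epsilon_k$ for all $k$. Moreover, every computable sequence of rational upper bounds on $d^*$ has infimum strictly larger than $d^*$.

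(ii) For any integer $M\ge1$, no algorithm returns a rational number in $[d^*/M,\,Md^*]$ for every such system with $0<d^*<\infty$.
\end{cor}
\begin{proof}
(i) Following Specker \cite{Specker}, let $\alpha=1+\sum4^{-i}$, where the sum is over the indices $i\ge1$ of the Turing machines that halt. This number is lower semicomputable and not computable. Apply Corollary~\ref{cor:margins}. A computable sequence of upper bounds with infimum $\alpha$, together with the approximations from below, would compute $\alpha$. The numbers $\ell_k+\epsilon_k$ would form such a sequence.

(ii) Given a Turing machine, let $\alpha=M^2+1$ if it halts and $\alpha=1$ otherwise. A program for $\{d_M-d_m<\alpha\}$ is obtained effectively from the machine. With $H=M^2+2$, Theorem~\ref{thm:main} computes a system with margin $\alpha$. An approximation within a factor $M$ exceeds $M$ if and only if the machine halts.
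\end{proof}

In (i), $\ell_k$ may be the bound certified at level $k$ of any algorithmic hierarchy, whether it uses integral inequalities, polynomial LKFs or path-complete graphs. Such a hierarchy may converge, but not at a computable rate.

\subsection{Observer-based closed loops}

The continuous-time form of the loop designed in \cite{Source} is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot x_p&=A_px_p+B_pu_p,\qquad u_p=K\hat x_p+Fe_y,\\
\dot{\hat x}_p&=A_p\hat x_p+B_pu_p+Le_y,\\
e_y(t)&=x_p(t-d(t))-\hat x_p(t-d_n).
\end{aligned}
\end{equation}
It is a special case of \eqref{eq:sys}, but its structure places no further restriction on the chart.

\begin{cor}\label{cor:observer}
Every hereditary set that is effectively open in $\Delta_H$ and contains the diagonal is the chart of a loop \eqref{eq:obs} with rational matrices and gains, $B_p=I$, and $e^{d_n}$ rational. Corollaries~\ref{cor:margins} and~\ref{cor:limits} hold for these loops.
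\end{cor}
\begin{proof}
Take $A,A_n,A_d,d_n$ from Theorem~\ref{thm:main}. Put $A_p=\operatorname{diag}(A,A)$, $K=0$, and
\[
F=\begin{bmatrix}A_d&-A_n\\0&0\end{bmatrix},\qquad
L=\begin{bmatrix}-A_d&A_n\\A_d&-A_n\end{bmatrix}.
\]
Write $x_p=(x_1,x_2)$ and $\hat x_p=(\hat x_1,\hat x_2)$. Each of $x_2$, $\hat x_1$ and $x_1-\hat x_2$ solves $\dot\xi=A\xi$. Since $A$ is Hurwitz, they vanish along any relaxed solution that is bounded on $(-\infty,0]$. When they vanish, the loop reduces to \eqref{eq:relaxed} for $x_1$. By Lemma~\ref{lem:B}, the two systems are stable on the same intervals.
\end{proof}

\subsection{Example and discussion}

Let $f$ be a computable, continuous, nondecreasing function on $[0,H]$ with $f(d)>d$. The set $\{d_M<f(d_m)\}$ satisfies the conditions of Theorem~\ref{thm:main}. So $f$ is the exact table of maximal delays of some observer-based loop, wherever $f\le H$. For instance, $f(d)-d$ can be a positive constant plus the Cantor function.

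The scope of these results should be kept in mind. The systems have very large dimension and rely on exact cancellations, and the instability we exhibit is a failure to converge. Nothing is claimed about generic or low-order systems, or about delays with a bounded rate. Corollary~\ref{cor:observer} concerns the analysis of a given loop, not the search for the best gains. In discrete time, a chart on a bounded range is a finite set, so the computability phenomena found here for a fixed system do not arise.

\section{Conclusion}

For computable continuous-time systems with a constant and a time-varying delay, we have characterized the finite positive delay margins, and the stability charts on a bounded range that contain the diagonal. The only restrictions are monotonicity and semicomputability. Every such margin can be approached from below by an algorithm, but for some systems no algorithm approaches it from above. We do not know whether the same characterization holds when $A_n=0$, or what the smallest dimension is in which an uncomputable margin occurs.

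\begin{thebibliography}{99}
\bibitem{Fridman} E. Fridman, \emph{Introduction to Time-Delay Systems}. Birkh\"auser, 2014.
\bibitem{Park} P. Park, J. W. Ko, and C. Jeong, ``Reciprocally convex approach to stability of systems with time-varying delays,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{Seuret} A. Seuret and F. Gouaisbaut, ``Wirtinger-based integral inequality: application to time-delay systems,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{Gomez} M. A. Gomez, A. V. Egorov, and S. Mondi\'e, ``Lyapunov matrix based necessary and sufficient stability condition by finite number of mathematical operations for retarded type systems,'' \emph{Automatica}, vol. 108, 2019.
\bibitem{Bajodek} M. Bajodek, F. Gouaisbaut, and A. Seuret, ``Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation,'' arXiv:2205.03102.
\bibitem{Haidar} I. Haidar, P. Mason, and M. Sigalotti, ``Converse Lyapunov-Krasovskii theorems for uncertain retarded differential equations,'' \emph{Automatica}, vol. 62, 2015.
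\bibitem{Yorke} J. A. Yorke, ``Asymptotic stability for one dimensional differential-delay equations,'' \emph{J. Differential Equations}, vol. 7, 1970.
\bibitem{Source} T. Alves Lima, M. Della Rossa, F. Gouaisbaut, R. Jungers, and S. Tarbouriech, ``Systems with both constant and time-varying delays: a switched systems approach and application to observer-controller co-design,'' arXiv:2209.04869.
\bibitem{Ahmadi} A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
\bibitem{Warga} J. Warga, \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem{Toker} O. Toker and H. \"Ozbay, ``Complexity issues in robust stability of linear delay-differential systems,'' \emph{Math. Control Signals Systems}, vol. 9, pp. 386--400, 1996.
\bibitem{Jungers} R. M. Jungers, A. D'Innocenzo, and M. D. Di Benedetto, ``Modeling, analysis and design of linear systems with switching delays,'' arXiv:1401.1673.
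\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol. 41, 2000.
\bibitem{CT} ``Uniform stability of continuous-time switched linear systems is undecidable,'' arXiv:2612.44214.
\bibitem{HM} M. Hochman and T. Meyerovitch, ``A characterization of the entropies of multidimensional shifts of finite type,'' \emph{Ann. of Math.}, vol. 171, 2010.
\bibitem{Specker} E. Specker, ``Nicht konstruktiv beweisbare S\"atze der Analysis,'' \emph{J. Symbolic Logic}, vol. 14, 1949.
\bibitem{Hooper} P. K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{J. Symbolic Logic}, vol. 31, 1966.
\bibitem{SMART} J. Cassaigne, N. Ollinger, and R. Torres-Avil\'es, ``A small minimal aperiodic reversible Turing machine,'' \emph{J. Comput. System Sci.}, vol. 84, 2017.
\bibitem{Bennett} C. H. Bennett, ``Logical reversibility of computation,'' \emph{IBM J. Res. Develop.}, vol. 17, 1973.
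\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. System Sci.}, vol. 62, pp. 442--462, 2001.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

Restarting a computation recursively is Hooper's idea \cite{Hooper}, and the pattern of calls below resembles that of \cite{SMART}. Undoing steps from a log is due to Bennett \cite{Bennett}. The encoding of stacks by real numbers is standard; see \cite{BBKT} for its use in stability problems.

\emph{Step 1: a machine that checks $\beta\in\F$.} A binary word defines a closed dyadic subinterval of $[0,1]$, which we map into $[-1,2]$ by $o\mapsto3o-1$. Call four words \emph{safe} if their intervals $Y_1,\dots,Y_4$ are such that
\[
\operatorname{conv}(Y_1\cup Y_2)\times\operatorname{conv}(Y_3\cup Y_4)
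\]
does not meet $\F$. By compactness of this rectangle, the safe quadruples can be listed by a program.

Let $\mathcal G$ be a deterministic machine with finitely many stacks and four registers $o_1,\dots,o_4\in[0,1]$ that lists them. For each quadruple, it writes the words as the leading digits of the registers, using the maps $o\mapsto(a+o)/2$ with $a\in\{0,1\}$. It then performs a \emph{check}, which blocks the machine unless
\begin{equation}\label{eq:check}
\beta\notin(3o_1-1,3o_2-1)\times(3o_3-1,3o_4-1).
\end{equation}
Finally it erases the words by the inverse maps, using copies kept on a stack.

The machine $\mathcal G$ begins by pushing a marker on each stack and never reads below these markers. Each instruction is a push, a pop of a specified symbol, a register map or a check, so it can be undone. Whatever the initial contents of the stacks and registers, the following holds. If $\beta\in\F$, then $\mathcal G$ never blocks. If $\beta\in[0,1]^2\setminus\F$, then $\mathcal G$ blocks within $n(\beta)$ instructions, where $n(\beta)$ depends only on $\beta$. Indeed, in the second case some safe quadruple has $Y_1<\beta_-<Y_2$ and $Y_3<\beta_+<Y_4$.

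\emph{Step 2: removing the initial state.} Add two stacks $X_0,X_1$ over $\{\bullet,\#\}$ and a log stack. The control state of $\mathcal G$ is read from the top of the log, where a start symbol stands for its initial state. For $i\in\{0,1\}$, the procedure $\mathrm{Visit}(i)$ is:
\begin{enumerate}
\item Push $\#$ on $X_{1-i}$ and a start symbol on the log.
\item While the top of $X_i$ is $\bullet$: pop it; call $\mathrm{Visit}(1-i)$; push $\bullet$ on $X_{1-i}$; execute the next instruction of $\mathcal G$ and push its name on the log.
\item While the top of $X_{1-i}$ is $\bullet$: pop it; call $\mathrm{Visit}(1-i)$; push $\bullet$ on $X_i$; pop an instruction from the log and undo it.
\item Pop $\#$ from $X_{1-i}$, pop the start symbol, and return.
\end{enumerate}
The start symbol records which of the two loops made the call, and the caller always has the other index. So this is a machine with finite control. Any impossible operation blocks it.

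The \emph{size} of a call of $\mathrm{Visit}(i)$ is the number, possibly infinite, of consecutive symbols $\bullet$ on top of $X_i$. Unless it blocks, a call of finite size $n$ makes calls of sizes $0,\dots,n-1,n-1,\dots,0$ and returns with all stacks and registers restored. This follows by induction on $n$. Consequently, unless it blocks, a call of size at least $n$ executes the first $n$ instructions of $\mathcal G$ from its initial state.

If $\beta\in\F$, a call of infinite size never blocks and never returns. This gives an infinite execution.

Let $\beta\notin\F$, and suppose that there is an infinite execution from some configuration, not necessarily a reachable one. Every call made during it has size less than $n(\beta)$. So every such call returns and restores the storage, and we may skip over it. What remains are the invocations already in progress at the start: the current one, then its caller, and so on. Each of them returns, because the sizes of successive calls are bounded, increase in loop 2 and decrease in loop 3. Hence there are infinitely many of them.

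Let $m_j$ be the number of symbols $\bullet$ on top of the stack $X_i$ of the $j$th invocation when it returns. This stack is the stack $X_{1-i}$ of the next invocation, which resumes by pushing one more $\bullet$, on $X_{1-i}$ in loop 2 or on $X_i$ in loop 3. In either case its loop 3 later transfers all the symbols $\bullet$ on top of $X_{1-i}$ to $X_i$. Thus $m_{j+1}\ge m_j+1$, and if $m_j\ge1$ a call of size at least $m_j-1$ is made. The sizes are therefore unbounded, a contradiction.

\emph{Step 3: arithmetic encoding.} Represent a stack over $\{0,\dots,q-1\}$ by $\sigma\in[0,1]$. Pushing $a$ is the map $\sigma\mapsto(2a+\sigma)/(2q)$, and popping $a$ is its inverse, defined on its image. These images are disjoint. So every $\sigma\in[0,1]$ determines a unique finite or infinite word, obtained by popping as long as possible, and the maps act correctly on these words. Every infinite word is represented.

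Encode the control state by one more coordinate with finitely many rational values, and carry $\beta$ along unchanged in the first two coordinates. Condition \eqref{eq:check} is a disjunction of closed linear inequalities. Hence one step of the machine is a relation between consecutive configurations given by a finite union of rational polytopes in a unit cube. By Step 2, it has an infinite orbit with parameter $\beta$ exactly when $\beta\in\F$.

Introduce a Boolean selector $\chi_a$ for each polytope, with $\sum_a\chi_a=1$. Write each inequality of polytope $a$ as $\psi\le0$, where $\psi$ is affine with integer coefficients, and let $M$ be a positive integer with $|\psi|\le M$ on the cube. Replace the inequality by
\[
\psi+2M\eta=M(1-\chi_a),
\]
with a new variable $\eta\in[0,1]$. This equation is solvable exactly when $\chi_a=0$ or $\psi\le0$.

Next give every variable $\zeta$, at both time steps, a complement $\bar\zeta$ with $\zeta+\bar\zeta=1$. Further equations of the same form provide as many copies of $\zeta$ and $\bar\zeta$ as needed. Replace $-\zeta$ by $\bar\zeta-1$, and integer multiples by sums of copies. All equations now have the form \eqref{eq:rec}.

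The resulting recurrence has a run indexed by $\mathbb N$ with parameter $\beta$ exactly when $\beta\in\F$. Its constraints are closed and $[0,1]^N$ is compact, so a limit point of the shifts of such a run is a run indexed by $\mathbb Z$ with the same parameter.\hfill$\square$

\section{Proof of Lemma~\ref{lem:win}}\label{app:win}

For integers $j$ and $k\ge1$,
\begin{equation}\label{eq:int}
\int_j^{j+1}h\lambda^{-kr}\,dr=\frac{\lambda^{-kj}-\lambda^{-k(j+1)}}{k}\in\mathbb Q .
\end{equation}
In particular, $\kappa$ is rational.

(i) In the original time $t=hr$, the advanced kernel equals $\pi(e^{-t})$ on $[(a-b)h,(a'-b)h]$ and zero elsewhere. Here $\pi$ is a polynomial with rational coefficients and no constant term, and $\pi(e^{-t})$ vanishes to order $a'$ at both endpoints. The Laplace transform of the kernel is therefore
\[
e^{-(a-b)hs}G_1(s)-e^{-(a'-b)hs}G_2(s),
\]
where $G_1,G_2\in\mathbb Q(s)$ have simple poles at negative integers and relative degree $a'+1$. Each term has the form $e^{-jhs}G(s)$ with $0\le j\le a'$, and
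\[
e^{-jhs}G(s)=\Big(\frac{e^{-hs}}{s+1}\Big)^{j}\,(s+1)^jG(s).
\]
The function $(s+1)^jG(s)$ is strictly proper and stable. It has a companion realization with rational matrices and a Hurwitz state matrix. Call its output $\xi_0$ and append the equations
\[
\dot\xi_i(t)=-\xi_i(t)+\xi_{i-1}(t-h),\qquad i=1,\dots,j.
\]
This cascade is exponentially stable and realizes the term. The two cascades in parallel give the required filter.

(ii) By the computation in (i) with $l=b=0$, the transform of $w_1*\dots*w_m$ in the original time is a finite sum of terms $e^{-jhs}G(s)$ with $G\in\mathbb Q(s)$ strictly proper. The poles of $G$ are negative integers, and they are simple because the exponent ranges are disjoint. Expand in partial fractions and use $e^{h}=\lambda\in\mathbb Q$. Between consecutive integers $r$, the convolution is then $h$ times a polynomial in $\lambda^{-r}$ with rational coefficients and no constant term. The same holds after multiplication by $|g|$, and \eqref{eq:int} concludes the proof.\hfill$\square$

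\end{document}
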